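# A uniform Nagaev–Wulff formula for weighted sums of spins in the plus phase of the Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a triangular array of independent semiexponential random variables, a deviation of the sum is shared between a Gaussian fluctuation and some large jumps. We prove a formula of this kind for a dependent field, the infinite-volume plus phase of the nearest-neighbour Ising model, for every $d\ge3$ and every $\beta>\beta_c$. The spins carry arbitrary finitely supported real weights. Up to factors $1+o(1)$ on the level and on the exponent, the tail exponent is the infimum over all droplets of a surface energy plus a Gaussian cost. The estimate is uniform in the weights, provided that this infimum is large, and small compared with the level divided by the largest weight. A companion formula gives the free energy in any finitely supported field of small supremum norm. We apply these results to films and tubes, to windows that reproduce the phase diagram of truncated semiexponential variables, and to a Hoeffding-type bound.

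## 1 Introduction

A sum of independent semiexponential random variables can be large because all the summands are slightly biased, or because one of them is huge. A. V. Nagaev [24] analysed this competition. Brosset, Klein, Lagnoux and Petit [9] made its outcome explicit at the logarithmic scale, and Klein, Lagnoux and Petit [21] extended it to triangular arrays. Take $N$ centred summands with variance $\chi$ and $\log\mathbb P(Y\ge y)\sim-qy^\alpha$, where $0<\alpha<1$. Under a moment assumption and for $x\gg\sqrt N$, these results amount to
$$
-\log\mathbb P(Y_1+\dots+Y_N\ge x)\sim\min_{0\le u\le x}\Big\{qu^\alpha+\frac{(x-u)^2}{2\chi N}\Big\}.\tag{1}
$$
In [21, Section 5], the summands are also conditioned to stay below a level $b$. Several jumps may then be needed, and $qu^\alpha$ gives way to
$$
J_b(u)=q\big(\lfloor u/b\rfloor\, b^\alpha+(u-b\lfloor u/b\rfloor)^\alpha\big).\tag{2}
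$$
This produces a diagram of rate functions with linear pieces, staircases and infinitely many transitions.

The same competition occurs in the Ising model below the critical temperature. A jump becomes a droplet of the opposite phase, and $\alpha=1-1/d$. In dimension two, the magnetization of a square was studied by Dobrushin, Kotecký and Shlosman [15, 16] and by Ioffe and Schonmann [20]. Biskup, Chayes and Kotecký proved the analogue of (1) at the transition for $d=2$ [4] and derived it heuristically for all $d$ [3]. For $d\ge3$, Bodineau [5] and Cerf and Pisztora [11] obtained the Wulff construction, which is valid for all $\beta>\beta_c$ by [6, 7].

These works concern the total magnetization of a box, or its profile at the scale of the box. For general weights, the results we know of are stretched exponential concentration inequalities at very low temperature [12, 13].

The present paper treats every array of the form $(f_n(z)\sigma_z)_z$, where $f_n$ has finite support and $\sigma$ follows the infinite-volume plus phase, with $d\ge3$ and $\beta>\beta_c$. The weights may change sign, oscillate at the lattice scale, or live on many scales at once. Theorem 1 identifies the tail exponent at level $x$, up to a small perturbation of $x$, whenever this exponent is large and is small compared with $x/\|f_n\|_\infty$. The geometry of the weights now does what truncation does in [21]. Section 5 gives three examples.

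- **Films and tubes.** Consider a long window with convex cross-section, width $R\to\infty$ and $N$ sites. For $\max(R^d,\sqrt N)\ll x\ll N$, the tail passes continuously from Gaussian to exponential, at a point fixed by a Cheeger constant.
- **Truncated droplets.** For a row of large and distant Wulff crystals, and $\sqrt N\ll x\ll N$, formula (1) holds with the jump cost (2).
- **Worst-case weights.** The largest tail under the constraint $\|f\|_2\le1$ is $\exp(-(C+o(1))x^{2-2/d})$ as $x\to\infty$, with $C$ explicit.

Our local interface estimates follow the $L^1$ theory of Cerf, Bodineau and Pisztora (see [8, 10]). That theory relies on compactness at the scale of the droplet, which is not available here. Two ingredients replace it. First, we measure the surface energy at a fixed scale, unrelated to the droplet. Second, we truncate clusters at a radius adapted to the local size of the weights, and prove a Gaussian estimate that survives conditioning. Every error is then a small multiple of the variance or of the surface, so the size of the support plays no role.

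Section 2 states the results and Section 3 proves them. Section 4 discusses the assumptions, and Section 5 contains the applications.

## 2 Main results

Throughout, $d\ge3$, $\beta>\beta_c$, and $\sigma$ follows the infinite-volume plus state of the nearest-neighbour ferromagnetic Ising model on $\mathbb Z^d$ in zero field. Let $m^*=\mathbb E[\sigma_0]$ and $\chi=\sum_z\operatorname{Cov}(\sigma_0,\sigma_z)$.

A *weight* is a nonzero function $f:\mathbb Z^d\to\mathbb R$ with finite support. We extend it to $\mathbb R^d$ as a constant on the unit cube centred at each site. Set
$$
T(f)=\sum_z f(z)(m^*-\sigma_z),\qquad V(f)=\operatorname{Var}T(f).
$$

For a bounded set $\Lambda$, let $Z_\Lambda^A$ be the partition function in $\Lambda\cap\mathbb Z^d$ with boundary spins $-1$ on $A$ and $+1$ elsewhere. Put $F(\Lambda,A)=\log(Z_\Lambda^\emptyset/Z_\Lambda^A)$. Let $\nu$ be a unit vector, let $H=\{y:y\cdot\nu<0\}$, and let $U$ be a cube centred at $0$ with a face orthogonal to $\nu$. The surface tension $\tau$ is defined by
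$$
\lim_{\ell\to\infty}\ell^{1-d}F(\ell U,\ell H)=\tau(\nu)\,\mathcal H^{d-1}(U\cap\partial H).\tag{3}
$$
The limit exists and the homogeneous extension of $\tau$ is convex [23] (see also [8, Section 1.2.4]). It is positive for $\beta>\beta_c$ [22]. Thus $\tau$ is a norm, invariant under the symmetries of the lattice.

A *droplet* is a bounded set $E\subset\mathbb R^d$ of finite perimeter, possibly empty or disconnected. Its surface energy is $\mathcal W(E)=\int_{\partial^*E}\tau(\nu_E)\,d\mathcal H^{d-1}$. Define
$$
I_f(x)=\inf_{E}\bigg\{\mathcal W(E)+\frac{\big(x-2m^*\int_Ef\big)_+^2}{2V(f)}\bigg\},
$$
where $E$ ranges over all droplets.

**Theorem 1 (Tail probabilities).** *Let $d\ge3$, $\beta>\beta_c$ and $\varepsilon\in(0,1)$. There is $K=K(d,\beta,\varepsilon)$ with the following property. Let $f$ be a weight, and let $x$ and $a$ satisfy*
$$
K\le a\le\frac{x}{K\|f\|_\infty}.
$$

1. *If $I_f(x)\ge a$, then $\mathbb P\big(T(f)\ge(1+\varepsilon)x\big)\le e^{-(1-\varepsilon)a}$.*
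2. *If $I_f(x)\le a$, then $\mathbb P\big(T(f)\ge(1-\varepsilon)x\big)\ge e^{-(1+\varepsilon)a}$.*

Since $f$ may be replaced by $-f$, both tails are covered.

In the language of triangular arrays, suppose that $v_n\to\infty$, that $v_n\|f_n\|_\infty/x_n\to0$, and that $I_{f_n}(x_ny)/v_n\to I(y)$ for all $y>0$. Then
$$
\lim_{n\to\infty}\frac1{v_n}\log\mathbb P\big(T(f_n)\ge x_ny\big)=-I(y)
$$
at every continuity point $y$ of $I$ with $0<I(y)<\infty$.

The Laplace transform obeys a similar formula. Put
$$
\Phi(h)=\sup_E\Big\{2m^*\int_Eh-\mathcal W(E)\Big\},\qquad\Psi(h)=\tfrac12V(h)+\Phi(h).
$$

**Theorem 2 (Free energy in a weak field).** *Let $d\ge3$, $\beta>\beta_c$ and $\varepsilon\in(0,1)$. There is $t=t(d,\beta,\varepsilon)>0$ such that every weight $h$ with $\|h\|_\infty\le t$ satisfies*
$$
\Psi\big((1-\varepsilon)h\big)\le\log\mathbb E\big[e^{T(h)}\big]\le\Psi\big((1+\varepsilon)h\big).
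$$

There is no additive error in Theorem 2. Theorem 1 does not follow from it by a Legendre transform, because $I_f$ need not be convex. Both theorems are deduced from Propositions 11 and 12.

## 3 Proofs

### 3.1 Random-cluster representation

Constants $c,C>0$ depend only on $d$ and $\beta$, unless a subscript indicates otherwise. Distances and diameters refer to the supremum norm $|\cdot|$, and $B(z,r)$ is the set of sites within distance $r$ of $z$. For a set, $|\cdot|$ is its cardinality or its volume.

A set of sites $S$ is identified with the union of its unit cubes, and $\partial S$ is the set of edges with exactly one endpoint in $S$. An edge *touches* a set if it has an endpoint there, and *lies in* the set if it has both. For sets of finite perimeter we refer to [2].

Let $\omega$ follow the infinite-volume FK–Ising measure $\phi$. Attach independent uniform signs to the sites. Give each finite cluster the sign of its lexicographically first site, and give the infinite cluster the sign $+$. This constructs $\sigma$. We use the domain Markov property, monotonicity in the boundary condition and finite energy [19], together with three known estimates.

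- **(P1)** [17, Corollary 1.4] If $\mathcal A$ depends on the edges lying in $B(0,n)$ and $\mathcal A'$ on those not lying in $B(0,2n)$, then $|\phi(\mathcal A\cap\mathcal A')-\phi(\mathcal A)\phi(\mathcal A')|\le Ce^{-cn}\phi(\mathcal A)\phi(\mathcal A')$.
- **(P2)** [17, Theorem 1.1 and (1.10)] We have $0\le\operatorname{Cov}(\sigma_y,\sigma_z)\le e^{-c|y-z|}$. The cluster of $0$ is finite with diameter at least $n$ with probability at most $Ce^{-cn}$.
- **(P3)** [25, 6], as stated in [17, (3.1)]. Call $B(y,k)$ *good* if the restriction of $\omega$ to it has a cluster that meets all $2d$ faces and contains every open path of diameter at least $k$ in the box. For large $k$, this has probability at least $1-e^{-ck}$ under any boundary condition on $B(y,2k)$.

We call the cluster in (P3) the crossing cluster. The definition gives:

- **(G)** The crossing clusters of two good boxes with neighbouring centres intersect. If the centre of a good box is connected to its boundary, then it belongs to the crossing cluster.

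By (P2), and by conditioning on $\omega$ and keeping only the isolated sites,
$$
c\|f\|_2^2\le V(f)\le C\|f\|_2^2.\tag{4}
$$

We also need a form of (P1) for thin annuli, in the spirit of [1, 11].

**Lemma 3.** *Let $Q\subsetneq Q'$ be concentric closed cubes parallel to the axes, and let $\phi^\pi$ be the FK measure in $\ell Q'$ with boundary condition $\pi$. For large $\ell$, we have $\phi^\pi(\mathcal A)\le3\phi^{\pi'}(\mathcal A)$ for all $\pi,\pi'$ and all events $\mathcal A$ depending on the edges lying in $\ell Q$.*

*Proof.* Choose lattice boxes $\Lambda_1\subset\Lambda_2\subset\Lambda_3$ between $\ell Q$ and $\ell Q'$, so that the five boundaries are at mutual distances of order $\ell$. Let $\varpi$ be the restriction of $\omega$ to the shell $\Lambda_3\setminus\Lambda_1$.

Condition on the edges lying in $\ell Q$ and on those not lying in $\ell Q'$. By (P1) and monotonicity, the probability that a given edge of the shell is open is exponentially close, in $\ell$, to its value under $\phi$. A monotone coupling with the wired measure then shows that the conditional law of $\varpi$ is within total variation distance $o(1)$ of its law under $\phi$, uniformly in the conditioning. The same therefore holds for its laws under $\phi^\pi$ and $\phi^\pi(\cdot\mid\mathcal A)$.

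Let $\mathcal U$ be the event that at most one cluster of $\varpi$ crosses the shell. By (G), it occurs if all the boxes $B(y,\lfloor\sqrt\ell\rfloor)$ centred on the boundary of $\Lambda_2$ are good. So $\phi(\mathcal U)\to1$. On $\mathcal U$, the edges beyond the shell create no new connection between sites adjacent to $\Lambda_1$. Hence $g(\varpi)=\phi^\pi(\mathcal A\mid\varpi)$ does not depend on $\pi$ on $\mathcal U$.

By Bayes' formula, $g/\phi^\pi(\mathcal A)$ is the density of the law of $\varpi$ under $\phi^\pi(\cdot\mid\mathcal A)$ with respect to its law under $\phi^\pi$. It thus lies in $[1/2,3/2]$ with $\phi$-probability $1-o(1)$. The same is true for $\pi'$, and some $\varpi\in\mathcal U$ satisfies both bounds. ∎

### 3.2 Surface contribution

Let $\mathrm{Cut}(\Lambda,A)$ be the event that some set of sites $S$ coincides with $A$ outside $\Lambda$ and has all edges of $\partial S$ touching $\Lambda$ closed. Let $\phi^1_\Lambda$ be the wired measure on the edges touching $\Lambda$. The random-cluster expansion gives
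$$
\phi^1_\Lambda(\mathrm{Cut}(\Lambda,A))=e^{-F(\Lambda,A)}.
$$
Suppose that no edge touches two of the sets $\Lambda_i$, and let $\mathcal E$ be a finite set of edges touching none of them. Cut events are decreasing, so successive conditioning gives
$$
\phi\Big(\bigcap_i\mathrm{Cut}(\Lambda_i,A)\cap\{\mathcal E\text{ is closed}\}\Big)\ge\exp\Big(-\sum_iF(\Lambda_i,A)-C|\mathcal E|\Big).\tag{5}
$$
If the $\Lambda_i$ are contained in $\Lambda$, the same argument under $\phi^1_\Lambda$ gives
$$
F(\Lambda,A)\le\sum_iF(\Lambda_i,A)+C\,\#\{e\in\partial A\text{ touching }\Lambda\text{ but no }\Lambda_i\}.\tag{6}
$$

For a real function $u$, put $\bar F(\Lambda,u)=\int_{\mathbb R}F(\Lambda,\{u>s\})\,ds$. The integrand vanishes when the boundary spins are all equal. Changing one boundary spin changes $F$ by at most $C$, so
$$
|\bar F(\Lambda,u)-\bar F(\Lambda,u')|\le C\sum_{z\notin\Lambda\text{ adjacent to }\Lambda}|u(z)-u'(z)|.\tag{7}
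$$

**Lemma 4.** *The limit (3) holds for every bounded open convex set $U$ and every half-space $H$ with normal $\nu$ whose boundary meets $U$. Moreover,*
$$
\ell^{-d}\bar F\big((0,\ell)^d,\,z\mapsto p\cdot z\big)\longrightarrow\tau(p),
$$
*uniformly over unit vectors $p$.*

*Proof.* First, (3) holds for a cube with a face orthogonal to $\nu$ that is centred anywhere on $\partial H$. Here we move the centre of the dilated cube to the nearest site, which changes the boundary condition at $O(\ell^{d-2})$ sites.

Cover all but a small part of $U\cap\partial H$ by finitely many such cubes with disjoint closures in $U$. Then (6) gives the upper bound. For the lower bound, put $U$ inside one large cube of this kind, cover most of the remaining section by small ones, and apply (6) to the large cube.

The second limit follows for each $p$ by dominated convergence. It is uniform because, by (7), the left side is Lipschitz in $p$ uniformly in $\ell$. ∎

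The next lemma produces any droplet at nearly its nominal cost. All its errors are proportional to the surface.

**Lemma 5.** *For every $\delta>0$ there is $C_\delta$ such that, for every droplet $E$, there are finite sets of sites $A,D$ and an event $\mathcal D$ with the following properties.*

1. *The event $\mathcal D$ depends only on edges lying in $D$, and $\partial A$ lies in $D$.*
2. *We have $\phi(\mathcal D)\ge e^{-(1+\delta)\mathcal W(E)}$ and $|D|+|A\triangle E|\le C_\delta\mathcal W(E)$.*
3. *On $\mathcal D$, there is a set of sites $S$ with $\partial S$ closed and $S\triangle A\subset D$.*

*Proof.* Write $\mathcal W=\mathcal W(E)$, which is comparable to the Euclidean perimeter of $E$. Take a large integer $\ell$, and let $u$ be the convolution of $\mathbf 1_E$ with a standard mollifier at scale $\ell^2$. Then $\int\tau(\nabla u)\le\mathcal W$ and $\|u-\mathbf 1_E\|_1\le C\ell^2\mathcal W$.

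For $i\in\mathbb Z^d$, let $\Lambda_i=\ell i+(0,\ell)^d$. Let $M_i$ and $M_i'$ be the suprema of $|\nabla u|$ and $|\nabla^2u|$ on $\Lambda_i$. They are bounded by $C\ell^{-2d}$ and $C\ell^{-2d-2}$, respectively, times the perimeter of $E$ within distance $\ell^2$ of $\Lambda_i$. Hence
$$
\sum_i\ell^dM_i\le C\mathcal W,\qquad\sum_i\ell^dM_i'\le C\ell^{-2}\mathcal W.
$$

For $0<s<1$, let $A_s=\{z\in\mathbb Z^d:u(z)>s\}$, and let $\mathcal E_s$ be the set of edges of $\partial A_s$ touching no $\Lambda_i$. Let $D_s$ be the union of those sets $\overline{\Lambda_i}\cap\mathbb Z^d$ on which $\mathbf 1_{A_s}$ is not constant. Let $\mathcal D_s$ be the event in (5) formed with these boxes, $A_s$ and $\mathcal E_s$. Properties 1 and 3 hold for every $s$.

Compare $u$ on $\Lambda_i$ with its tangent affine function at $\ell i$. By (7) and Lemma 4,
$$
\bar F(\Lambda_i,u)\le\int_{\Lambda_i}\tau(\nabla u)+\eta_\ell\,\ell^dM_i+C\ell^{d+1}M_i',
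$$
where $\eta_\ell\to0$. We also have
$$
\int_0^1|\mathcal E_s|\,ds\le\frac{C\mathcal W}{\ell},\qquad\int_0^1|D_s|\,ds\le C\ell\,\mathcal W,\qquad\int_0^1|A_s\triangle E|\,ds\le C\ell^2\mathcal W.
$$
By (5), some $s$ therefore satisfies
$$
-\log\phi(\mathcal D_s)+\ell^{-3}\big(|D_s|+|A_s\triangle E|\big)\le(1+C\eta_\ell+C/\ell)\,\mathcal W.
$$
It remains to choose $\ell$ large in terms of $\delta$. ∎

For the converse, we start with the minimal section argument (see [8, Section 2.6] and [10]).

**Lemma 6.** *For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $Q=y+[-b,b]^d$, and let $H$ be a half-space with normal $\nu$ and $y\in\partial H$. Let $\mathcal S_\ell$ be the event that some set of sites $S$ satisfies $|(\ell^{-1}S\,\triangle\, H)\cap Q|\le\eta b^d$ and has all edges of $\partial S$ lying in $\ell Q$ closed. Then*
$$
\limsup_{\ell\to\infty}\ell^{1-d}\log\phi(\mathcal S_\ell)\le-(1-\varepsilon)\tau(\nu)\mathcal H^{d-1}(Q\cap\partial H).
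$$

*Proof.* Let $n=\ell b$ and let $\delta$ be small. Let $\Lambda$ be the open cube of half-side $(1+\delta)n$ centred at $\ell y$.

There are at least $\delta n/2$ nested lattice boxes $\Lambda'$ around $\ell y$ with half-sides between $(1-\delta)n$ and $n-2$ and with disjoint outer boundaries. On $\mathcal S_\ell$ and for large $\ell$, one of these boundaries contains at most $4\eta n^{d-1}/\delta$ sites of $S\triangle\ell H$. Let $S'$ agree with $S$ in $\Lambda'$ and with $\ell H$ elsewhere.

An open edge of $\partial S'$ touching $\Lambda$ either joins $\Lambda'$ to one of these exceptional sites, or is an edge of $\partial(\ell H\cap\mathbb Z^d)$ outside $\Lambda'$. Closing all the edges of these two kinds realizes $\mathrm{Cut}(\Lambda,\ell H)$. If $\eta$ is small in terms of $\delta$, the set to be closed has at most $C\delta n^{d-1}$ edges and takes at most $e^{\delta n^{d-1}}$ values. Lemma 3 and finite energy give
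$$
\phi(\mathcal S_\ell)\le3\phi^1_\Lambda(\mathcal S_\ell)\le3\exp\big(C\delta n^{d-1}-F(\Lambda,\ell H)\big).
$$
We conclude by Lemma 4, since $\tau(\nu)\mathcal H^{d-1}(Q\cap\partial H)\ge cb^{d-1}$. ∎

Now fix $\delta\in(0,1/(4d))$ and put $Q_\delta=(1-\delta)[-\frac12,\frac12]^d$. Fix a smooth function $\psi:\mathbb R^d\to[0,1]$, supported in the interior of $Q_\delta$, with $\int\psi\ge1-2d\delta$. For an integer $\ell$ and a set of sites $S$, put $\psi_y=\psi((\cdot-y)/\ell)$ and
$$
Z_y(S)=\tau\Big(\int_S\nabla\psi_y\Big),\qquad n_y(S)=\#\{e\in\partial S\text{ lying in }y+\ell Q_\delta\}.
$$
By the divergence theorem, $Z_y(S)$ is the norm of a weighted sum of the normals to $S$ near $y$.

Given $M\ge1$, let $Z_y^*$ be the maximum of $Z_y(S)$ over the sets $S$ for which $n_y(S)\le M\ell^{d-1}$ and these $n_y(S)$ edges are all closed.

**Lemma 7.** *Fix $\delta,\psi,M$ and $\eta>0$. For large $\ell$, every finite subset $\mathcal Y$ of a coset of $\ell\mathbb Z^d$ in $\mathbb Z^d$ and all numbers $j_y\ge0$ satisfy*
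$$
\phi\big(Z_y^*\ge j_y\text{ for all }y\in\mathcal Y\big)\le\exp\Big(-\sum_{y\in\mathcal Y}j_y+\eta\,|\mathcal Y|\,\ell^{d-1}\Big).
$$

*Proof.* By Lemma 3, it suffices to treat $\mathcal Y=\{0\}$. Since $\ell^{1-d}Z_0^*$ is bounded, it suffices to prove that
$$
\limsup_{\ell\to\infty}\ell^{1-d}\log\phi(Z_0^*\ge s\ell^{d-1})\le-s
$$
for each fixed $s>0$.

Let $U$ be an open cube that contains the support of $\psi$ and has closure in the interior of $Q_\delta$. Let $\mathcal C$ be the family of sets $E\subset U$ with perimeter at most $M$ in $U$ and $\tau(\int_E\nabla\psi)\ge s$. It is compact in $L^1$. On the event considered, $\ell^{-1}S\cap U\in\mathcal C$ for a maximizing set $S$.

Fix $E\in\mathcal C$ and $\varepsilon>0$, and let $\eta'$ be given by Lemma 6. Since $\tau$ is a norm and $\psi\le1$, the surface energy of $E$ in $U$ is at least $s$. By De Giorgi's theorem and the Besicovitch–Morse covering theorem [2], there are finitely many disjoint closed cubes $Q_i\subset U$, parallel to the axes and centred on $\partial^*E$, such that
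$$
|(E\triangle H_i)\cap Q_i|\le\eta'b_i^d/2,\qquad\sum_i\tau(\nu_i)\mathcal H^{d-1}(Q_i\cap\partial H_i)\ge(1-\varepsilon)s.
$$
Here $b_i$ is the half-side of $Q_i$, and $H_i$ is the tangent half-space at its centre, with normal $\nu_i$.

If $\ell^{-1}S\cap U$ is close enough to $E$ in $L^1$, the event of Lemma 6 occurs in every $Q_i$. By Lemmas 3 and 6, this has probability at most $\exp(-((1-\varepsilon)^2s-o(1))\ell^{d-1})$. Cover $\mathcal C$ by finitely many such neighbourhoods and let $\varepsilon\to0$. ∎

### 3.3 Truncation

In Sections 3.3 to 3.5, $h$ is a weight with $\|h\|_\infty$ small, $h_z=h(z)$, and $V=V(h)$. The symbol $o(1)$ denotes a quantity bounded by a function of $\|h\|_\infty$ that tends to $0$ with $\|h\|_\infty$. This function may depend on numerical parameters fixed beforehand, but on nothing else. We write $o(V)$ for $o(1)V$.

Define the truncation radius
$$
r(z)=\max\Big\{r>0:\ r^{d+1}\sum_{|y-z|<100r}|h_y|\le1\Big\},\qquad r_*=\inf_zr(z).\tag{8}
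$$
Inclusion of balls gives $|r(y)-r(z)|\le|y-z|/100$. Also $r_*\ge c\|h\|_\infty^{-1/(2d+1)}$, so $1/r_*=o(1)$.

An *$L$-block* is a set $Li+\{0,\dots,L-1\}^d$ with $i\in\mathbb Z^d$. Two blocks are adjacent if their indices are at distance $1$. A finite family of $L$-blocks is *admissible* if each of its connected components has at least $r(z)/(4L)$ blocks for some site $z$ that it covers.

**Lemma 8.** *For each fixed $\eta>0$, we have $\sum_{z\in\mathbb Z^d}e^{-\eta r(z)}=o(V)$. There is $C_1=C_1(d)$ such that, for each fixed $L$,*
$$
\sum_{\mathcal K\text{ admissible}}e^{-C_1|\mathcal K|}\le e^{o(V)}.
$$

*Proof.* The radius $2r(z)$ violates the inequality in (8). By the Cauchy–Schwarz inequality,
$$
1\le Cr(z)^{3d+2}\sum_{|y-z|<200r(z)}h_y^2.
$$
Therefore
$$
e^{-\eta r(z)}\le C\Big(\sup_{r\ge r_*}r^{3d+2}e^{-\eta r/2}\Big)\sum_yh_y^2e^{-\eta|y-z|/400}.
$$
Summing over $z$ and using (4) proves the first claim.

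Choose $C_1$ so that at most $e^{(C_1-1)m}$ connected families of $m$ blocks cover a given site. Decomposing $\mathcal K$ into components bounds the second sum by $\exp(\sum_z\sum_{m\ge r(z)/(4L)}e^{-m})$, which is $e^{o(V)}$. ∎

Call a cluster *small* if its diameter is at most $r(z)$ for each of its sites $z$, and *large* otherwise. The infinite cluster is large. Let $N_*$ be the number of finite large clusters.

The next lemma separates the large clusters by closed edges. Building closed cutsets from a coarse graining is an idea of Zhang [28].

**Lemma 9.** *There are $c_0=c_0(d,\beta)>0$ and an almost surely finite set $\Gamma=\Gamma(\omega)$ of closed edges with the following properties.*

1. *Every path between two distinct large clusters uses an edge of $\Gamma$, and $N_*\le2|\Gamma|/r_*$.*
2. *We have $\mathbb E[e^{c_0|\Gamma|}]\le e^{o(V)}$.*
3. *For fixed $L$ and small $\|h\|_\infty$, the $L$-blocks touched by $\Gamma$ form an admissible family with at most $C|\Gamma|/L$ members.*

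*Proof.* Call a site $z$ *regular* if $B(y,k)$ is good for all $y\in B(z,2k)$. By (P3), applied to a well-separated subfamily, we can fix $k\ge3$ so that any $m$ given $k$-blocks all contain an irregular site with probability at most $e^{-(C_1+1)m}$.

Call an edge *defective* if it is closed and has an irregular endpoint. Two edges are adjacent if they have endpoints within distance $1$. A *contour* is a connected component of the set of defective edges. By the choice of $k$, all contours are almost surely finite. Let $\Gamma$ be the union of the contours $\gamma$ such that $\operatorname{diam}\gamma\ge r(z)/2$ for some site $z$ touched by $\gamma$.

Property 3 follows, since a connected set of $n\ge L$ edges touches at most $Cn/L$ blocks.

Let $\mathcal K$ be the family of $k$-blocks containing an irregular endpoint of an edge of $\Gamma$. It is finite by Lemma 8 and the Borel–Cantelli lemma, it is admissible, and $|\Gamma|\le2dk^d|\mathcal K|$. With $c_0=1/(2dk^d)$, property 2 follows from Lemma 8.

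We turn to property 1. If $B(y,k)$ is good, label $y$ by the cluster of $\omega$ that contains its crossing cluster. By (G), neighbouring labelled sites have the same label, and a labelled site in a cluster of diameter at least $2k$ is labelled by that cluster. A cluster of smaller diameter that contains a regular site $z$ lies in $B(z,2k)$, where the label is constant. So the regular sites of any one cluster share a label.

Along a path with no defective edge, every closed edge has two regular endpoints, and all these endpoints have the same label. Such a path cannot join two distinct clusters of diameter at least $2k$.

Take two distinct large clusters. Let $W$ be the set reached from the first without using defective edges, and let $W'$ be the component of $\mathbb Z^d\setminus W$ containing the second. Then $\partial W'$ is a minimal cutset made of defective edges. Minimal cutsets of $\mathbb Z^d$ are connected for our adjacency [27], so $\partial W'$ is contained in one contour $\gamma$.

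One of the two sides of $\partial W'$ is finite. That side lies in the bounding box of $\gamma$ and contains a large cluster, hence a site $z$ with $r(z)\le\operatorname{diam}\gamma$. By the Lipschitz property, $r\le2\operatorname{diam}\gamma$ on $\gamma$. Thus $\gamma\subset\Gamma$.

Finally, once $\Gamma$ is removed from the lattice, each finite large cluster lies in its own finite component. This component has diameter at least $r_*$, hence at least $r_*$ boundary edges. Each edge of $\Gamma$ is counted at most twice. ∎

### 3.4 Gaussian contribution

For a finite set of sites $A$, define the truncated spins
$$
\xi_z^A=\begin{cases}\sigma_z&\text{if the cluster of $z$ is small,}\\1-2\cdot\mathbf 1_A(z)&\text{otherwise,}\end{cases}
$$
and set
$$
\zeta_z=\mathbb E[\xi_z^A]-\xi_z^A,\qquad X^A=\sum_zh_z\zeta_z.
$$
The variable $\xi^A_z$ depends only on the edges and signs in $B(z,2r(z))$.

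A large cluster containing $z$ has diameter at least $r(z)/2$. So (P2) gives
$$
\mathbb P(\xi_z^\emptyset\ne\sigma_z)\le Ce^{-cr(z)},\qquad\mathbb E[\xi_z^A]=(1-2\cdot\mathbf 1_A(z))\,m^*+O(e^{-cr(z)}).\tag{9}
$$
Suppose that $\sigma=\xi^S$ for some finite set $S$. By (9) and Lemma 8, for all $A$ and $E$,
$$
\Big|T(h)-2m^*\int_Eh-X^A\Big|\le2\|h\|_\infty\big(|S\triangle A|+|A\triangle E|\big)+o(V).\tag{10}
$$

**Lemma 10.** *Let $A$ and $D$ be finite sets of sites such that $\partial A$ lies in $D$. Let $\mathcal D$ be an event of positive probability depending only on edges lying in $D$. Then, for $|\theta|\le2$,*
$$
\big|\log\mathbb E[e^{\theta X^A}\mid\mathcal D]-\theta^2V/2\big|\le o(1)\,(V+|D|).
$$

The bound does not involve $\mathbb P(\mathcal D)$. The proof orders the sites by their distance to a given one, as in Dedecker's inequalities for random fields [14].

*Proof.* Let $\langle\cdot\rangle$ be the probability measure with density proportional to $\mathbf 1_{\mathcal D}e^{\theta X^A}$. The derivative in $\theta$ of the expression to be bounded is $\sum_zh_ze_z$, where
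$$
e_z=\langle\zeta_z\rangle-\theta\sum_yh_y\operatorname{Cov}(\sigma_y,\sigma_z).
$$
Fix $z$, and write $\rho=r(z)$ and $\Delta=\operatorname{dist}(z,D)\in[0,\infty]$.

*Sites with $\Delta<48\rho$.* Such a site satisfies $|z-y|<100r(y)$ for some $y\in D$. By (8), the sum of $|h_z|$ over these sites is at most $|D|/r_*$. Since $|e_z|\le C$, they contribute $o(1)|D|$.

*Sites with $\Delta\ge48\rho$.* Let $\mathcal O_R$ be the $\sigma$-field generated by the edges and signs not in $B(z,R/2)$. We use two facts, valid for $R\ge8\rho$.

(a) If $|y-z|\ge R$, then $\zeta_y$ is $\mathcal O_R$-measurable, by the Lipschitz property of $r$. If $R\le\Delta$, then $\mathcal D\in\mathcal O_R$.

(b) If $|Y|\le4$ and $Y$ depends only on $B(z,R/4)$, then $|\mathbb E[Y\mid\mathcal O_R]-\mathbb E[Y]|\le Ce^{-cR}$, by (P1). This applies to $Y=\zeta_z$.

Let $\langle\cdot\rangle'$ be obtained from $\langle\cdot\rangle$ by deleting from $X^A$ the terms with $|y-z|\le48\rho$. Let $\operatorname{Cov}'$ be its covariance, and put
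$$
\mu=\sum_{|y-z|\le48\rho}|h_y|\le\rho^{-d-1}.
$$
Taylor's formula gives
$$
\langle\zeta_z\rangle=\langle\zeta_z\rangle'+\theta\sum_{|y-z|\le48\rho}h_y\operatorname{Cov}'(\zeta_y,\zeta_z)+O(\mu^2).
$$

If $8\rho<|y-z|\le48\rho$, facts (a) and (b) with $R=8\rho$ give $\operatorname{Cov}'(\zeta_y,\zeta_z)=O(e^{-c\rho})$. If $|y-z|\le8\rho$, the same facts with $R=48\rho$ give the first equality in
$$
\operatorname{Cov}'(\zeta_y,\zeta_z)=\operatorname{Cov}(\xi_y^A,\xi_z^A)+O(e^{-c\rho})=\operatorname{Cov}(\sigma_y,\sigma_z)+O(e^{-c\rho}).
$$
For the second, note that $\mathbf 1_A$ is constant on $B(z,8\rho)$. By symmetry of the signs, $(\xi^A_y,\xi^A_z)$ has the law of $(\xi^\emptyset_y,\xi^\emptyset_z)$ or of its opposite, and (9) applies.

To bound $\langle\zeta_z\rangle'$, delete the remaining terms one by one, in increasing order of $R=|y-z|$, as long as $R\le\Delta$. The derivative of the mean of $\zeta_z$ with respect to the coefficient of $\zeta_y$ is their covariance under a measure with $\mathcal O_R$-measurable density. By (a) and (b), this covariance is $O(e^{-cR})$. After the last deletion, the mean of $\zeta_z$ is $O(e^{-c\Delta})$, and it is $0$ if $D$ is empty. Altogether,
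$$
|e_z|\le C\rho^{-d-1}\sum_{|y-z|\le48\rho}|h_y|+C\sum_{|y-z|>8\rho}|h_y|e^{-c|y-z|}+Ce^{-c\Delta}.
$$

Multiply by $|h_z|$, use $2|h_yh_z|\le h_y^2+h_z^2$, and sum over $z$. In the first term, $r(y)$ and $r(z)$ are within a factor $2$, so this term contributes at most $C\|h\|_2^2/r_*$. The second contributes at most $Ce^{-cr_*}\|h\|_2^2$, and the third at most $C\|h\|_\infty|D|$. It remains to use (4) and to integrate in $\theta$. ∎

### 3.5 Two Laplace estimates

For a droplet $E$, write
$$
G_E=T(h)-2m^*\int_Eh.
$$

**Proposition 11.** *Let $\varepsilon\in(0,1/2)$. If $\|h\|_\infty$ is small enough in terms of $d,\beta,\varepsilon$, there is a random droplet $E$ such that, for all $\theta\in[0,1]$,*
$$
\mathbb E\big[\exp\big(\theta G_E+(1-\varepsilon)\mathcal W(E)\big)\big]\le\exp\big(\theta^2V/2+2\varepsilon V\big).
$$

*Proof.* We choose, in this order, $\delta$ small, $\psi$ as in Section 3.2, $M$ large, $\ell$ large, and $\|h\|_\infty$ small. Constants without subscripts do not depend on these choices.

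*Step 1: the droplet.* Remove $\Gamma$ from the lattice, and let $S$ be the union of the components containing a large cluster of sign $-$. By Lemma 9, $S$ is finite, $\partial S\subset\Gamma$ and $\sigma=\xi^S$. Put $n=|\Gamma|$ and
$$
u(y)=\Big(\ell^d\int\psi\Big)^{-1}\int_S\psi_y.
$$
Then $0\le u\le1$, $\int\tau(\nabla u)\le Cn$ and $\|u-\mathbf 1_S\|_1\le C\ell n$. By the coarea formula, some level set $E$ of $u$, chosen as a function of $S$, satisfies
$$
\mathcal W(E)+\ell^{-2}|E\triangle S|\le\int\tau(\nabla u)+Cn/\ell.
$$
In particular, $|E\triangle S|\le C\ell^2n$.

*Step 2: a local bound on its energy.* Write $Z_y=Z_y(S)$ and $n_y=n_y(S)$, so that $\tau(\nabla u(y))=Z_y/(\ell^d\int\psi)$. For a site $y$ and $|y'-y|\le1$, the divergence theorem gives
$$
Z_y\le Cn_y,\qquad|Z_{y'}-Z_y|\le C_\psi n_y/\ell.
$$
The sum of $n_y$ over any coset of $\ell\mathbb Z^d$ is at most $n$. Averaging over the $\ell^d$ cosets, we find one for which
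$$
\mathcal W(E)\le\sum_{y\text{ in the coset}}Z_y+C\delta n.
$$
Since $\int\nabla\psi=0$, the relative isoperimetric inequality in a cube gives
$$
Z_y\le C_\psi\min\big(\ell^{d-1},\,\ell^{-1}n_y^{d/(d-1)}\big).
$$
So we can choose $M$ such that $Z_y\le\delta n_y$ unless $\ell^{d-1}/M\le n_y\le M\ell^{d-1}$. Let $\mathcal Y$ be the set of points of the coset that satisfy these two inequalities, and let $j_y=\lfloor Z_y\rfloor$. Then
$$
|\mathcal Y|\le Mn\ell^{1-d},\qquad\mathcal W(E)\le\sum_{y\in\mathcal Y}j_y+C\delta n.\tag{11}
$$

*Step 3: skeletons.* Let $\mathcal K$ be the family of $\ell$-blocks touched by $\Gamma$, and let $m=|\mathcal K|$. By Lemma 9, $\mathcal K$ is admissible and $m\le Cn/\ell$. Let $A$ be the part of $S$ outside these blocks. We call
$$
\mathfrak s=(n,\mathcal K,A,\mathcal Y,(j_y)_{y\in\mathcal Y})
$$
the *skeleton* of the configuration. We consider only skeletons of positive probability. There is one with $n=0$.

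The set $A$ is a union of connected components of the complement of the blocks of $\mathcal K$, and there are at most $2dm$ such components. Each point of $\mathcal Y$ is within distance $\ell$ of a block of $\mathcal K$. So at most $\ell^{Cm}$ skeletons have a given $n\ge1$ and a given $\mathcal K$. For large $\ell$, Lemma 8 gives
$$
\sum_{\mathfrak s}e^{-\delta n}\le1+\sum_{\mathcal K\ne\emptyset}\frac2\delta\,\ell^{C|\mathcal K|}e^{-c\delta\ell|\mathcal K|}\le\sum_{\mathcal K\text{ admissible}}e^{-C_1|\mathcal K|}\le e^{o(V)}.\tag{12}
$$

*Step 4: summation.* Fix $\mathfrak s$ and $\theta\in[0,2]$. Every configuration with skeleton $\mathfrak s$ belongs to
$$
\mathcal D=\{Z_y^*\ge j_y\text{ for all }y\in\mathcal Y\}.
$$
Lemma 7 with $\eta=\delta/M$ gives $\mathbb P(\mathcal D)\le\exp(-\sum j_y+\delta n)$.

Let $D$ be the set of sites within distance $2\ell$ of the blocks of $\mathcal K$. Lemma 10 applies to $A$, $D$ and $\mathcal D$, and
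$$
|D|+|S\triangle A|+|A\triangle E|\le C_\ell\,n.
$$
By (10) and (11), configurations with skeleton $\mathfrak s$ satisfy
$$
\theta G_E+\mathcal W(E)\le\theta X^A+\sum_{y\in\mathcal Y}j_y+C\delta n+o(1)(n+V).
$$
Put $Y=\theta G_E+\mathcal W(E)-C_2\delta|\Gamma|$, with $C_2=C_2(d,\beta)$ large enough. The preceding bounds give
$$
\mathbb E\big[e^Y;\text{ the skeleton is }\mathfrak s\big]\le\exp\big(\theta^2V/2+o(V)-\delta n\big).
$$
By (12), $\mathbb E[e^Y]\le\exp(\theta^2V/2+o(V))$.

Take $\delta\le c_0\varepsilon/C_2$. Hölder's inequality and Lemma 9 yield
$$
\mathbb E\big[e^{(1-\varepsilon)(\theta G_E+\mathcal W(E))}\big]\le\mathbb E[e^Y]^{1-\varepsilon}\,\mathbb E[e^{c_0|\Gamma|}]^\varepsilon\le\exp\big((1-\varepsilon)\theta^2V/2+o(V)\big).
$$
Replacing $\theta$ by $\theta/(1-\varepsilon)$ completes the proof. ∎

**Proposition 12.** *Let $\varepsilon>0$, and let $\|h\|_\infty$ be small enough in terms of $d,\beta,\varepsilon$. For every droplet $E$ there is an event $\mathcal A$ such that, with $\mathfrak e=\varepsilon(V+\mathcal W(E))$,*
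$$
\mathbb P(\mathcal A)\ge e^{-\mathcal W(E)-\mathfrak e},\qquad\big|\log\mathbb E[e^{\theta G_E}\mid\mathcal A]-\theta^2V/2\big|\le\mathfrak e\quad\text{for }|\theta|\le1.
$$

*Proof.* Let $\delta\in(0,1/2)$, and take $A$, $D$, $\mathcal D$ and $S=S(\omega)$ from Lemma 5. On $\mathcal D$, the set $S$ is a union of finite clusters. Let $\mathcal A$ be the event that $\mathcal D$ occurs and that the finite large clusters have sign $-$ in $S$ and $+$ outside $S$. On $\mathcal A$ we have $\sigma=\xi^S$, so (10) gives
$$
|G_E-X^A|\le o(1)(V+\mathcal W(E)).
$$

Given $\omega$, the variable $X^A$ is independent of the signs of the large clusters. Hence
$$
g(\theta):=\log\mathbb E[e^{\theta X^A}\mathbf 1_{\mathcal A}\mid\mathcal D]=\log\mathbb E[e^{\theta X^A}2^{-N_*}\mid\mathcal D].
$$
Lemma 10 bounds $g$ from above. In the other direction, Hölder's inequality gives
$$
\mathbb E[e^{(1-\delta)\theta X^A}\mid\mathcal D]\le e^{(1-\delta)g(\theta)}\,\mathbb E[2^{N_*/\delta}\mid\mathcal D]^\delta.
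$$
Once $r_*$ is large, Lemmas 9 and 5 give
$$
\mathbb E[2^{N_*/\delta}\mid\mathcal D]\le\frac{\mathbb E[e^{c_0|\Gamma|}]}{\mathbb P(\mathcal D)}\le e^{o(V)+2\mathcal W(E)}.
$$
Using Lemma 10 again, we obtain
$$
|g(\theta)-\theta^2V/2|\le(C\delta+o(1))(V+\mathcal W(E)).
$$
Since $\mathbb P(\mathcal A)=\mathbb P(\mathcal D)e^{g(0)}$ and $\log\mathbb E[e^{\theta X^A}\mid\mathcal A]=g(\theta)-g(0)$, it suffices to take $\delta$ small. ∎

### 3.6 Proof of Theorem 1 (Tail probabilities)

The function $I_f$ is nondecreasing and tends to infinity. It is continuous, because $\sqrt{2V(f)I_f}$ is $1$-Lipschitz. In part 2 we may therefore increase $x$ until $I_f(x)=a$. So $I_f(x)\ge a$ in both parts.

Let $\lambda=16/\varepsilon$. The statement is unchanged when $f$ and $x$ are multiplied by the same positive number. We may thus assume that $x=\lambda a$, and we write $h$ for $f$. Taking $E=\emptyset$ in the definition of $I_h$, we get
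$$
\|h\|_\infty\le\lambda/K,\qquad V\le\frac{x^2}{2a}=\frac{\lambda^2a}{2}.
$$
We apply Propositions 11 and 12 with a parameter $\delta$, small in terms of $\varepsilon$, and then take $K$ large.

*Proof of part 1.* Let $E$ be the random droplet of Proposition 11. Put $G=G_E$ and
$$
G^*=\max_{0\le\theta\le1}(\theta G-\theta^2V/2)\ge0.
$$
Suppose that $T(h)\ge(1+\varepsilon)x$. By the definition of $I_h$,
$$
\mathcal W(E)+\frac{(G-\varepsilon x)_+^2}{2V}\ge a.
$$
It follows that $G^*+\mathcal W(E)\ge a$. This is immediate if $G\le\varepsilon x$. If $\varepsilon x<G\le V$, then $G^*=G^2/(2V)$. If $G>\max(\varepsilon x,V)$, then $G^*\ge G/2\ge a$.

Let $m=\lceil\lambda^2\rceil$. Restricting $\theta$ to the multiples of $1/m$ lowers $G^*$ by at most $V/(2m^2)\le\varepsilon a/4$. So one of these values satisfies
$$
\theta G-\theta^2V/2+(1-\delta)\mathcal W(E)\ge(1-\delta-\varepsilon/4)\,a.
$$
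By Markov's inequality and Proposition 11,
$$
\mathbb P\big(T(h)\ge(1+\varepsilon)x\big)\le(m+1)\exp\big(\delta\lambda^2a-(1-\delta-\varepsilon/4)a\big)\le e^{-(1-\varepsilon)a}.
$$

*Proof of part 2.* Choose a droplet $E$ such that
$$
\mathcal W(E)+\frac{g^2}{2V}\le(1+\varepsilon/4)a,\qquad\text{where }g=\Big(x-2m^*\int_Eh\Big)_+.
$$
Take $\mathcal A$ from Proposition 12, so that $\mathfrak e\le\delta\lambda^2a$. If $g\le\varepsilon x/2$, let $\theta=0$. Otherwise let $\theta=g/V$, which is at most $4a/g\le1/2$. In both cases,
$$
\theta V\ge g-\varepsilon x/2,\qquad\theta^2V\le g^2/V.
$$

Let $\mathbb Q$ have density proportional to $\mathbf 1_{\mathcal A}e^{\theta G_E}$, and let $\mathcal B=\{|G_E-\theta V|\le\varepsilon a/4\}$. On $\mathcal B$ we have $T(h)\ge(1-\varepsilon)x$. With $\eta=\varepsilon/(2\lambda^2)$, the exponential Chebyshev inequality gives
$$
\mathbb Q(\mathcal B^c)\le2\exp\Big(-\frac{\eta\varepsilon a}4+\frac{\eta^2V}2+2\mathfrak e\Big)\le2\exp\Big(-\frac{\varepsilon^2a}{16\lambda^2}+2\mathfrak e\Big)\le\frac12.
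$$
Returning to $\mathbb P$, we obtain
$$
\mathbb P(\mathcal B)\ge\tfrac12\exp\big(-\mathcal W(E)-\theta^2V/2-\varepsilon a/8-2\mathfrak e\big)\ge e^{-(1+\varepsilon)a}.\qquad∎
$$

### 3.7 Proof of Theorem 2 (Free energy)

Apply Propositions 11 and 12 with parameter $\delta$ and $\theta=1$, and optimize over $E$. This gives
$$
(1-4\delta)\frac V2+(1+2\delta)\,\Phi\Big(\frac h{1+2\delta}\Big)\le\log\mathbb E[e^{T(h)}]\le(1+4\delta)\frac V2+(1-\delta)\,\Phi\Big(\frac h{1-\delta}\Big).
$$
The map $s\mapsto\Phi(sh)$ is convex and nonnegative, and it vanishes at $0$. It is therefore nondecreasing on $[0,\infty)$. Taking $\delta$ small in terms of $\varepsilon$ completes the proof. ∎

## 4 About the assumptions

The condition $a\ge K$ in Theorem 1 excludes the range of the central limit theorem, where logarithmic estimates carry no information.

The condition $a\le x/(K\|f\|_\infty)$ says that the field needed to produce the deviation is weak, and it cannot be dropped. Take $f=-\mathbf 1_\Lambda$ and $x=4|\Lambda|$. Then $I_f(x)=x^2/(2V(f))$ is of order $x$, while $\mathbb P(T(f)\ge x/2)=0$. In the same way, the lower bound of Theorem 2 fails for $h=-s\mathbf 1_\Lambda$ with $s$ large.

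The level is perturbed in Theorem 1 because $I_f$ can increase abruptly, for instance when the droplet fills the support of $f$. We do not resolve such windows. The perturbation has no effect in the applications below.

Finally, all our results concern the infinite-volume plus phase. The sets in the next section are observation windows, not containers with boundary conditions.

## 5 Applications

We keep $d\ge3$ and $\beta>\beta_c$, and set $\alpha=1-1/d$. Let $\mathsf K$ be the Wulff crystal $\{y:y\cdot\nu\le\tau(\nu)\text{ for all }\nu\}$, rescaled to have unit volume. Put
$$
w=\mathcal W(\mathsf K),\qquad q=w\,(2m^*)^{-\alpha}.
$$
We use the Wulff inequality $\mathcal W(E)\ge w|E|^\alpha$ [18], and the fact that intersecting with a convex set does not increase $\mathcal W$.

In the first two examples, $f=\mathbf 1_\Lambda$, $N=|\Lambda|$ and $|\partial\Lambda|/N\to0$. Hence $V(f)\sim\chi N$ by (P2). We shall find nondecreasing functions $J$ such that, throughout the stated range of $x$,
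$$
I_f(x)\sim J(x),\qquad1\ll J(x)\ll x,\qquad J(sx)\le\big(1+C\sqrt{s-1}\big)J(x)\quad(1\le s\le2).\tag{13}
$$
Theorem 1, applied at the levels $x/(1\pm\varepsilon)$, then gives $-\log\mathbb P(T(f)\ge x)\sim J(x)$.

### 5.1 Films and tubes

Let $1\le d'\le d-1$, and let $\Omega\subset\mathbb R^{d'}$ be a nonempty bounded open convex set. Let $\mathcal W'$ be the surface energy in $\mathbb R^{d'}$ associated with the norm $\tau(\cdot,0)$. Define the normalized Cheeger constant
$$
\kappa=\frac1{2m^*}\inf_{E'\subset\Omega,\ |E'|>0}\frac{\mathcal W'(E')}{|E'|}.
$$
For a film, $\Omega=(0,1)$ and $\kappa=\tau(e_1)/m^*$.

**Corollary 13.** *Let $\Lambda=\mathbb Z^d\cap\big(R\Omega\times(0,L)^{d-d'}\big)$. If $R\to\infty$ and $\max(R^d,\sqrt N)\ll x\ll N$, then*
$$
-\log\mathbb P\big(T(\mathbf 1_\Lambda)\ge x\big)\sim\begin{cases}\dfrac{x^2}{2\chi N}&\text{if }x\le\kappa\chi N/R,\\[2ex]\dfrac{\kappa x}R-\dfrac{\kappa^2\chi N}{2R^2}&\text{if }x>\kappa\chi N/R.\end{cases}
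$$

This is the rate function called Transition 3 in [21]. The length $L$ may grow arbitrarily fast with $R$.

*Proof.* The right side equals
$$
J(x)=\min_{0\le u\le x}\Big\{\frac{\kappa u}R+\frac{(x-u)^2}{2\chi N}\Big\},
$$
which has the last two properties in (13).

By convexity and reflection symmetry, $\tau(p',p'')\ge\tau(p',0)$. So $\mathcal W(E)$ is at least the integral of $\mathcal W'$ over the $d'$-dimensional sections of $E$. Intersect each section with a homothetic copy of $\Omega$, of ratio $R+O(1)$, that contains the section of $\Lambda$. This gives
$$
\mathcal W(E)\ge(1-o(1))\,\frac\kappa R\,2m^*|E\cap\Lambda|,\tag{14}
$$
and hence $I_f(x)\ge(1-o(1))J(x)$.

Conversely, if the minimizer is $u=0$, take $E=\emptyset$. Otherwise $J(x)\ge\kappa x/(2R)$. Take a nearly optimal set $E'$ with closure in $\Omega$. Let $E$ be the product of $RE'$ with a cube, chosen so that $2m^*|E|=u$. It fits in $\Lambda$ because $x\ll N$. Its lateral energy is nearly $\kappa u/R$, and its ends cost $o(x/R)$ because $x\gg R^d$. ∎

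The same transition appears in the free energy. Fix $\theta>0$, and let $R\to\infty$ with $L\gg R$. If $\theta<\kappa$, Theorem 2 and (14) give
$$
\log\mathbb E\big[e^{\theta T(\mathbf 1_\Lambda)/R}\big]\sim\frac{\chi\theta^2N}{2R^2}.
$$
If $\theta>\kappa$, a cylindrical droplet of full length makes this quantity of the larger order $N/R$. The threshold field $\kappa/R$ has the form of Kelvin's equation for capillary condensation. A related threshold for planar squares appears in [26].

### 5.2 Truncated droplets

**Corollary 14.** *Let $\Lambda=\mathbb Z^d\cap\bigcup_{i=1}^n(iLe_1+R\,\mathsf K)$ and $b=2m^*R^d$. Suppose that $R\to\infty$ and $L/R\to\infty$, with $n\ge1$ arbitrary. If $\sqrt N\ll x\ll N$, then, with $J_b$ defined by (2),*
$$
-\log\mathbb P\big(T(\mathbf 1_\Lambda)\ge x\big)\sim\min_{0\le u\le x}\Big\{J_b(u)+\frac{(x-u)^2}{2\chi N}\Big\}.
$$

In this range, the spins thus behave like the truncated independent variables of [21, Section 5]. In particular, we obtain a staircase when $x\asymp b\gg N^{d/(d+1)}$, and the triple point $T_0$ of that paper when $x\asymp b\asymp N^{d/(d+1)}$. For $n=1$ the truncation is inactive, and the formula reduces to (1), which is also the function of [3, 4].

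*Proof.* By concavity, $J_b(u)$ is the minimum of $\sum qu_i^\alpha$ over the decompositions $u=\sum u_i$ with $0\le u_i\le b$. So $J_b$ is nondecreasing, subadditive, and comparable to $\max(u^\alpha,ub^{\alpha-1})$. It follows that
$$
J_b(su)\le\big(1+C(s-1)^\alpha\big)J_b(u)\qquad(1\le s\le2).
$$
The right side of the corollary therefore has the last two properties in (13). Since $J_{sb}(su)=s^\alpha J_b(u)$, we also have $J_{b'}\sim J_b$ uniformly when $b'\sim b$.

To bound $I_f$ from above, fill as many crystals as needed, and place one smaller crystal in the next. This realizes $2m^*|E\cap\Lambda|=u$ at cost $(1+o(1))J_b(u)$.

For the lower bound, intersect $E$ with a convex tube of width $CR$ around the first axis that contains $\Lambda$. Then $|E|\le CR\,\mathcal W(E)$. We can therefore cut $E$ by hyperplanes between consecutive crystals, with total cut area at most $C|E|/L=o(\mathcal W(E))$. Each piece meets $\Lambda$ in a volume at most $(1+o(1))R^d$. Applying the Wulff inequality to each piece gives
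$$
\mathcal W(E)\ge(1-o(1))\,J_b\big(2m^*|E\cap\Lambda|\big).\qquad∎
$$

### 5.3 Worst-case weights

For independent bounded variables, Hoeffding's inequality gives a Gaussian tail uniformly over $\|f\|_2\le1$. Because Theorem 1 is uniform, it gives the corresponding asymptotics for the plus phase, including the constant.

**Corollary 15.** *With the supremum taken over all weights,*
$$
\lim_{x\to\infty}x^{-2\alpha}\log\sup_{\|f\|_2\le1}\mathbb P\big(T(f)\ge x\big)=-w\,(2m^*)^{-2\alpha}.
$$

*Proof.* Let $a(x)=w(x/(2m^*))^{2\alpha}$, which is $o(x^2)$, and let $0<\varepsilon<1/10$.

Given $f$ with $\|f\|_2\le1$, put $f'=f\,\mathbf 1_{\{|f|\le1/(\varepsilon x)\}}$. Then $|T(f)-T(f')|\le2\varepsilon x$, so we may assume that $f'\ne0$. Consider a droplet $E$ in the definition of $I_{f'}((1-4\varepsilon)x)$. If $2m^*\int_Ef'\ge(1-5\varepsilon)x$, the Cauchy–Schwarz and Wulff inequalities give $\mathcal W(E)\ge a((1-5\varepsilon)x)$. Otherwise the Gaussian term is at least $c\varepsilon^2x^2$, by (4). Hence, for large $x$ and uniformly in $f$,
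$$
I_{f'}\big((1-4\varepsilon)x\big)\ge a\big((1-5\varepsilon)x\big).
$$
Since $x/\|f'\|_\infty\ge\varepsilon x^2$, part 1 of Theorem 1 applies and gives
$$
\mathbb P\big(T(f)\ge x\big)\le\exp\big(-(1-\varepsilon)\,a((1-5\varepsilon)x)\big).
$$

Conversely, let $E$ be the crystal of volume $((1+3\varepsilon)x/(2m^*))^2$. Put $\Lambda=E\cap\mathbb Z^d$ and $f=|\Lambda|^{-1/2}\mathbf 1_\Lambda$. For large $x$, we have $I_f((1+2\varepsilon)x)\le\mathcal W(E)=a((1+3\varepsilon)x)$. Part 2 of Theorem 1 gives
$$
\mathbb P\big(T(f)\ge x\big)\ge\exp\big(-(1+\varepsilon)\,a((1+3\varepsilon)x)\big).
$$
Letting $\varepsilon\to0$ completes the proof. ∎
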